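\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{boxedminipage}

\newcommand{\alg}{{\tt LP-round}}
\newcommand{\Balance}{{\tt Balance}}
\newcommand{\Admit}{{\tt Admit}}
\newcommand{\Fit}{{\tt Fit}}
\newcommand{\TL}{{\sf TL\mbox{-}Rightsizing}}
\newcommand{\dem}{{\tt dem}}
\newcommand{\ncap}{{\tt cap}}
\newcommand{\cost}{{\tt cost}}
\newcommand{\opt}{{\tt opt}}
\newcommand{\calB}{{\cal B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mypara}[1]{{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Rightsizing Clusters for Small Time-Limited Tasks: An Asymptotic $O(\sqrt D)$ Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster must often be bought before its workload starts to run. In the rightsizing problem for time-limited tasks, each task needs $D$ resources during an interval of a timeline with $T$ timeslots, and nodes of $m$ types are to be purchased at least cost to host all the tasks. A task is \emph{small} if it needs at most half of each resource of every node-type. For small tasks, Chakaravarthy et al.\ find a solution of cost at most $\cost(\calB)+2D\min(m,T)\cdot\opt$, where $\cost(\calB)$ is the price of one node of each type.

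Under the same assumption, we give a deterministic polynomial time algorithm with cost at most $\cost(\calB)+O(\sqrt D)\cdot\opt$. Thus the additive term is unchanged, the ratio no longer depends on $m$ or $T$, and its dependence on $D$ drops to a square root. When $D$ is part of the input, the exponent $1/2$ cannot be lowered unless P${}={}$NP. Without the smallness assumption we obtain the ratio $O(D)$, whose exponent is also optimal, with the larger additive term $O(\log^3(2m))\cdot\cost(\calB)$.
\end{abstract}

\section{Introduction}
Edge and on-premise clusters are sized at installation and are expensive to resize later. Their workloads often follow a known schedule, so tasks that run at different times can use the same hardware. The buyer has to choose among node-types of different shapes and prices while taking this reuse into account.

\mypara{Rightsizing for Time-Limited Tasks}
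Chakaravarthy et al.~\cite{source} formalized this question as {\TL}. There are $n$ tasks, each with a $D$-dimensional demand and an interval of activity among $T$ timeslots, and a set $\calB$ of $m$ node-types. Each task stays on one node, no capacity may be exceeded at any time, and the total price of the nodes is to be minimized. Their main theorem concerns small tasks and bounds the cost of a greedy algorithm by
\begin{equation}
\label{eq:old}
\cost(\calB)+2D\cdot\min(m,T)\cdot\opt .
\end{equation}
As they do, we call the coefficient of $\opt$ the approximation ratio. Because of the additive term, it is an asymptotic ratio. They leave its improvement as an open problem. This paper determines the best polynomial time ratio up to a factor $D^{\eps}$, for every $\eps>0$, assuming P${}\ne{}$NP.

\mypara{Prior Work}
Most related results drop either the timeline or the choice of which nodes to buy.

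{\it Vector bin packing:} For $T=1$, Patt-Shamir and Rawitz~\cite{rawitz} obtain cost $\cost(\calB)+2D\cdot\opt$. If in addition $D$ is a constant, the ratio $O(\log D)$ is achievable~\cite{ck,bcs,rawitz} and is best possible~\cite{sandeep}; the running times of these algorithms are not polynomial in $D$. For the online problem with one node-type and demands at most $1/k$ of the capacity, Azar et al.~\cite{acks} prove a lower bound of $\Omega(D^{1/k-\eps})$ and an upper bound with exponent $1/(k-1)$. Small tasks correspond to $k=2$.

{\it Scheduling of intervals:} The case $D=m=1$ is Round-UFP with uniform capacities, which has constant ratios (see~\cite{kkw}). Minimizing the peak load of intervals on a fixed number of machines admits approximation schemes~\cite{arsw,aaer}. Hwang~\cite{hwang} recently gave an efficient scheme for a fixed number of unrelated machines and a fixed number of resources. Liu and Tang~\cite{liutang} obtain a constant ratio for heterogeneous machines with one resource, where machines are charged for their busy time.

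{\it The general problem:} Besides (\ref{eq:old}), the paper~\cite{source} introduces a linear program (LP), sketches an $O(Dm)$ ratio for rounding it, and outlines an extension of the ratio $O(D\min(m,T))$ to tasks that are not small. We know of no later improvement.

\mypara{Our Contributions}
In all our results, $D$, $m$ and $T$ are part of the input.
\begin{itemize}
\item For small tasks, we design a deterministic polynomial time algorithm, {\alg}, whose cost is at most
\[
\cost(\calB)+O(\sqrt D)\cdot\opt
\]
(Theorem~\ref{thm:main}). It rests on two procedures for rounding fractional assignments of intervals, neither of which has a loss that grows with $T$.
\item For arbitrary tasks, we obtain cost at most $O(\log^3(2m))\cdot\cost(\calB)+O(D)\cdot\opt$ (Theorem~\ref{thm:general}).
\item By adapting the standard reduction from graph coloring~\cite{ck}, we show that neither exponent of $D$ can be lowered unless P${}={}$NP (Theorem~\ref{thm:hard}).
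\end{itemize}
The hidden constants are absolute but very large. Our results concern worst-case guarantees, and we report no experiments.

\section{Problem Definition and Modeling}
\mypara{Problem Definition [{\TL}]}
A node-type $B\in\calB$ has a price $\cost(B)>0$ and capacities $\ncap(B,d)>0$ for $d\in[1,D]$. A task $u$ has demands $\dem(u,d)\ge0$ and a span $[s(u),e(u)]\subseteq[1,T]$. All numbers are rational. We write $u\sim t$, and call $u$ active at $t$, if $t$ lies in the span. The relative demand $a(u,B)\in\mathbb R^D$ and the height $h(u,B)$ are given by
\[
a_d(u,B)=\frac{\dem(u,d)}{\ncap(B,d)},\qquad h(u,B)=\max_d a_d(u,B).
\]
A solution buys any number of nodes of each type and places every task in one of them. The \emph{load} of a node at $(t,d)$ is the sum of $a_d(u,B)$ over its tasks active at $t$, where $B$ is its type. All loads must be at most $1$. Let $\opt$ be the least total price of a solution, and let $\cost(\calB)=\sum_B\cost(B)$. A task is \emph{small} if $h(u,B)\le1/2$ for every $B$. Loads peak at starting timeslots, so we may assume $T\le n$.

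We write $\rho=\lceil\sqrt D\rceil$ and $\log=\log_2$. We also use the basic fact of interval coloring: if at most $q$ tasks of a set are active at any time, the set splits greedily into at most $q$ subsets, each with disjoint spans.

\mypara{Choice Systems}
We describe fractional assignments as follows. In a \emph{choice system}, each task $u$ has an explicit list of \emph{options}, with positive probabilities summing to one. Means and probabilities over this list are written $\E_u$ and $\Pr_u$. A \emph{selection} picks one option $o_u$ for each task.

To \emph{prune} a list by a non-negative function is to delete the options whose value exceeds twice the mean, and to rescale the remaining probabilities (this is the filtering of Lin and Vitter~\cite{lv}). At least half of the probability survives, by Markov's inequality. Hence pruning at most doubles the mean of any non-negative function.

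\section{Linear Programming Based Algorithm}
\label{sec:alg}
Assume that all tasks are small. We buy about $\sqrt D$ times as many nodes as the LP suggests, so that every node is lightly loaded on average, and then round the assignment of tasks to nodes. Tasks with very low heights can be rounded without any overflow. Larger tasks may collide. We reject some of them and move them to extra nodes of the cheapest type, in which every small task fits. The main difficulty is to control overflows and rejections at all timeslots together, since a union bound would bring back a dependence on $T$.

\mypara{Linear Program}
We start from the LP of~\cite{source}: minimize $\sum_B\cost(B)\,\alpha_B$ over $x\ge0$ and $\alpha$, subject to
\begin{align}
\forall u:&\quad \sum_B x(u,B)=1,\nonumber\\
\forall (B,t,d):&\quad \sum_{u\sim t}x(u,B)\,a_d(u,B)\le\alpha_B.\label{eq:lp}
\end{align}
Its value is at most $\opt$. Summing (\ref{eq:lp}) over $d$ gives
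\begin{equation}
\label{eq:height}
\sum_{u\sim t}x(u,B)\,h(u,B)\le D\alpha_B .
\end{equation}
For each of the at most $m$ distinct prices, we discard the more expensive node-types, add the constraints $\alpha_B\ge1/m$ for the others, and solve the LP. We keep the solution $(x,\alpha)$ of least value $\Lambda$, and work only with its node-types. Taking the price of the most expensive node in an optimal solution shows that
\begin{equation}
\label{eq:lambda}
\Lambda\le2\,\opt .
\end{equation}

\mypara{Purchase Phase}
Let $\delta=2^{-17}/\rho$. For each $B$ we buy $N_B=\lceil\alpha_B/\delta\rceil$ \emph{base nodes}, and set $\delta_B=\alpha_B/N_B\le\delta$.

\mypara{Mapping Phase}
Define the \emph{level} $j_B$ and the integer $\ell_B$ by
\begin{align*}
j_B&=\max\{0,\lceil\log(\Lambda/\cost(B))\rceil\},\\
\ell_B&=j_B+\lceil\log(D/\delta_B)\rceil .
\end{align*}
Call $B$ \emph{cheap} if $j_B>\delta_B^{-3}$. A pair $(u,B)$ is \emph{tiny} if $h(u,B)\le\delta/\ell_B^3$. Any other pair is \emph{pooled} if $B$ is cheap, and \emph{coarse} if it is not. Since $D\le\delta^{-2}\le\delta_B^{-2}$, we have $\ell_B\le2\max(j_B,\delta_B^{-3})$. Therefore
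\begin{align}
\text{coarse:}\quad&h(u,B)>\delta\,\delta_B^9/8\ge\delta_B^{11},\label{eq:coarse}\\
\text{pooled:}\quad&h(u,B)>\delta/(8j_B^3)\ge j_B^{-4}.\label{eq:pooled}
\end{align}
For each task $u$, choose one of the three kinds of pairs that carries at least a third of the distribution $x(u,\cdot)$. We call $u$ tiny, coarse or pooled accordingly. Let $x'(u,\cdot)\le3x(u,\cdot)$ be the distribution conditioned on that kind.

\mypara{Placement Phase}
A task \emph{draws} a base node by picking $B$ with probability $x'(u,B)$ and then one of its $N_B$ base nodes uniformly. By (\ref{eq:lp}), every base node $b$ of type $B$ satisfies
\begin{equation}
\label{eq:draw}
\forall(t,d):\quad\sum_{u\sim t}\Pr[u\text{ draws }b]\;a_d(u,B)\le3\delta_B .
\end{equation}
We never sample from these distributions. They are inputs to the deterministic procedures of Section~\ref{sec:tools}. Figure~\ref{fig:alg} summarizes the algorithm, and the lemmas cited there specify the inputs of each call.

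\begin{figure}[t]
\begin{boxedminipage}{\hsize}
{\bf Purchase Phase:} Compute $(x,\alpha)$ and buy $N_B$ base nodes of each type $B$.

{\bf Mapping Phase:} Classify each task as tiny, coarse or pooled, and compute $x'$.

{\bf Placement Phase:}
\begin{enumerate}
\item Place the tiny tasks in the base nodes by {\Balance} (Lemma~\ref{lem:tiny}).
\item Place the coarse tasks in the same nodes by {\Admit}. Buy nodes of the cheapest type for those rejected (Lemma~\ref{lem:coarse}).
\item Map the pooled tasks to representative node-types by {\Balance}. Place them in new nodes by {\Fit} (Lemma~\ref{lem:pooled}).
\end{enumerate}
\end{boxedminipage}
\caption{Algorithm \alg}
\label{fig:alg}
\end{figure}

\section{Rounding Procedures}
\label{sec:tools}
Each procedure below is deterministic. Its running time is polynomial in the input size, with the integers $\lambda_j$, $\ell_i$ and $g$ written in unary.

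\subsection{Balancing Loads}
We first recall Raghavan's derandomized Chernoff bound~\cite{raghavan}, with a proof of the form that we need.

\begin{lemma}
\label{lem:chernoff}
Given a choice system, functions $Y_j(u,o)\in[0,\sigma_j]$ with $\sigma_j>0$, and positive integers $\lambda_j$ with $\sum_j2^{-\lambda_j}\le1$, we can find a selection such that, for all $j$,
\[
\sum_uY_j(u,o_u)\le2\sum_u\E_uY_j+\sigma_j\lambda_j .
\]
\end{lemma}
\begin{proof}
Under independent choices, the quantity
\[
\Psi=\sum_j2^{-\lambda_j}\prod_u\frac{1+Y_j(u,o_u)/\sigma_j}{1+\E_uY_j/\sigma_j}
\]
has mean at most $1$. Its conditional mean is obtained by omitting the factors of the undecided tasks. So we can fix the tasks one at a time and end with $\Psi\le1$. Each term of $\Psi$ is then at most $1$, and the claim follows from $2^y\le1+y\le4^y$ for $y\in[0,1]$.
\end{proof}

In the next two lemmas, an option $o$ is a non-negative vector with coordinates $i$. The load of a selection at $(t,i)$ is $\sum_{u\sim t}o_u(i)$, and the \emph{mean load} is $f_i(t)=\sum_{u\sim t}\E_u\,o(i)$. We are also given positive integers $\ell_i$ with
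\begin{equation}
\label{eq:kraft}
\sum_i2^{-\ell_i}\le1 .
\end{equation}
The next proof splits the timeline recursively at endpoints of tasks. A similar split is used by Hwang~\cite{hwang}, who credits it to Grandoni, M\"omke and Wiese. We treat odd and even depths separately, much as in the two-coloring of graphs of bounded pathwidth in~\cite{nssw}, and connect the depths by multiplicative prices, as in online load balancing~\cite{aafpw}.

\begin{lemma}
\label{lem:overlap}
Suppose that at most $W=2^g$ tasks are active at any timeslot, where $g\ge1$ is an integer, and that all options satisfy $o(i)\le\sigma_i$, where $\sigma_i>0$. We can find a selection whose load at every $(t,i)$ is at most
\[
9f_i(t)+18\,\sigma_i\,\ell_i\,(\ell_i+2g+4).
\]
\end{lemma}
\begin{proof}
{\it Blocks.} We build a tree of intervals, called blocks, with root $[1,T]$ and single timeslots as leaves. Let $J$ be a block with more than one timeslot. A task whose span meets $J$ without lying inside it is active at an end of $J$. So there are at most $2W$ such tasks, and each meets $J$ in a prefix or a suffix. Cut $J$ at the inner boundaries of these prefixes and suffixes, and also in the middle. The pieces are the children of $J$. The tree has $O(T)$ blocks and logarithmic depth.

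Let $G_J$ consist of the tasks for which $J$ is the smallest block containing the span. Unless $J$ is a leaf, each of them straddles one of at most $2W+1$ cuts. Hence $|G_J|\le3W^2$, and at most $7W^2$ different subsets of $G_J$ occur as its set of active tasks. No task of $G_J$ lies inside a child of $J$, so the cuts made in the children give the following property.
\begin{itemize}
\item[($*$)] In a block at least two steps below $J$, each task of $G_J$ is active either everywhere or nowhere.
\end{itemize}

{\it Thin tasks.} Put $\tau_i=\sigma_i(\ell_i+2g+4)$, and let $f_i^J(t)$ be the mean load due to $G_J$. Call $u\in G_J$ \emph{$i$-thin} if it is active at some $t'$ with $f_i^J(t')\le\tau_i$. Let $\bar y_i^J(t)$ and $y_i^J(t)$ be the mean load and the selected load at $(t,i)$ due to the $i$-thin tasks of $G_J$. Mean loads always refer to the lists given in the input. An $i$-thin task active at $t$ is active at the last such $t'\le t$ or at the first such $t'\ge t$. Therefore $\bar y_i^J(t)\le2\tau_i$. Define
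\[
z_i^J(t)=\frac{y_i^J(t)-2\bar y_i^J(t)}{9\tau_i}\ \ge-\frac49 .
\]

{\it Selection.} Process the blocks from the root downwards. At block $J$, let
\[
\mu_i^J=2^{-\ell_i}\prod_{J'}\bigl(1+z_i^{J'}(t)\bigr)>0,
\]
where $t\in J$ and $J'$ ranges over the proper ancestors of $J$ whose depth has the same parity as that of $J$. By ($*$), this number does not depend on $t$. Prune the list of each $u\in G_J$ by the function $\sum_i\mu_i^Jo(i)/\tau_i$, where the sum is over those $i$ for which $u$ is $i$-thin. Adding the resulting inequalities over the active tasks shows that any selection from the pruned lists satisfies
\begin{equation}
\label{eq:drift}
\forall t\in J:\quad\sum_i\mu_i^Jz_i^J(t)\le0 .
\end{equation}
Now apply Lemma~\ref{lem:chernoff} to the pruned lists of $G_J$. For each $i$ and each active subset, use two functions: the load of the subset on $i$, and the load of its $i$-thin tasks on $i$. Give both the parameter $\lambda=\ell_i+2g+4$, which is allowed because $14W^2\le2^{2g+4}$. The load due to $G_J$ is then at most $4f_i^J(t)+\tau_i$. Also $y_i^J(t)\le4\bar y_i^J(t)+\tau_i\le9\tau_i$, so $z_i^J(t)\le1$.

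{\it Loads.} Fix $t$ and a parity, and let $J$ range over the blocks of that parity which contain $t$. By (\ref{eq:kraft}) and repeated use of (\ref{eq:drift}),
\[
\sum_i2^{-\ell_i}\prod_J\bigl(1+z_i^J(t)\bigr)\le1 .
\]
Hence $\sum_J\log(1+z_i^J(t))\le\ell_i$ for every $i$. By concavity, $\log(1+z)\ge\min(z,2z)$ on $[-1/2,1]$, so
\[
\log\bigl(1+z_i^J(t)\bigr)\ge\frac{y_i^J(t)-4\bar y_i^J(t)}{9\tau_i}.
\]
Summing over both parities, the $i$-thin tasks contribute at most $4f_i(t)+18\tau_i\ell_i$ to the load. If $G_J$ has a task active at $t$ that is not $i$-thin, then $f_i^J(t)>\tau_i$, and the whole load due to $G_J$ is at most $5f_i^J(t)$. So the other tasks contribute at most $5f_i(t)$.
\end{proof}

We next remove the bound on the number of active tasks.

\begin{lemma}[\Balance]
\label{lem:balance}
Let $\Gamma=2^{13}$ and $L_i>0$. Suppose that (\ref{eq:kraft}) holds, that $f_i(t)\le L_i$ for all $(t,i)$, and that all options satisfy $o(i)\le L_i/\ell_i^3$. We can find a selection whose load at every $(t,i)$ is at most $\Gamma L_i$.
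\end{lemma}
\begin{proof}
Scale the coordinates so that $L_i=1$. Let $|o|=\sum_i2^{-\ell_i}o(i)$ and $w(u)=\E_u|o|$. Then $\sum_{u\sim t}w(u)\le1$ for every $t$. Prune all lists by $|o|$, which leaves the mean loads at most $2$. Tasks with $w(u)=0$ cause no load. For $g\ge1$, let group $g$ consist of the tasks with $2^{-g}<w(u)\le2^{1-g}$. At most $2^g$ of them are active at a time, and their remaining options satisfy
\[
o(i)\le\sigma_{i,g}:=\min\{\ell_i^{-3},\,2^{\ell_i+2-g}\}.
\]
Apply Lemma~\ref{lem:overlap} to each non-empty group. The total load at $(t,i)$ is at most
\[
18+18\sum_{g\ge1}\sigma_{i,g}\,\ell_i(\ell_i+2g+4).
\]
Each of the terms with $g\le2\ell_i$ is at most $9/\ell_i$. A term with $g>2\ell_i$ is at most $2^{2-g/2}\cdot2g^2$. As $\sum_{g\ge1}g^22^{-g/2}<49$, the load is at most $18+18(18+8\cdot49)<\Gamma$.
\end{proof}

\subsection{Rounding with Rejections}
Rounding followed by the deletion of offending items is a standard method for packing problems (see, e.g.,~\cite{srinivasan}). We need a version in which few deleted tasks are active at \emph{every} timeslot. It depends on processing the tasks in a suitable order.

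Given a linear order $\prec$ on the tasks, let $V_0(t)$ be the set of tasks active at $t$. Let $V_{r+1}(t)$ consist of $V_r(t)$ and all tasks $v$ that overlap some $u\in V_r(t)$ with $v\prec u$. The following lemma is a weighted variant of the bound on weak coloring numbers in terms of pathwidth due to Dujmovi\'c et al.~\cite{grid}, and uses the same idea of peeling off paths.

\begin{lemma}
\label{lem:order}
Let $w\ge0$ be weights with $\sum_{u\sim t}w(u)\le Z$ for all $t$. We can find an order such that $w(V_r(t))\le2(r+1)Z$ for all $r$ and $t$.
\end{lemma}
\begin{proof}
Give each task a residual weight, initially $w(u)$, and repeat the following round while tasks remain. Mark the first timeslot $t_1$ at which a remaining task is active, and choose among the remaining tasks active there one, $v_1$, that ends last. Mark the first timeslot $t_2>e(v_1)$ at which a remaining task is active, choose $v_2$ in the same way, and so on. Let $\Delta$ be the least residual weight of a chosen task. Subtract $\Delta$ from all chosen tasks, remove those whose residual weight is now zero, and append them to the order. There are at most $n$ rounds.

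In each round, the chosen tasks cover the spans of all remaining tasks. Take a timeslot in the span of the task removed last. The residual weight active there falls by at least $\Delta$ in every round, so the values $\Delta$ sum to at most $Z$.

Fix a round. By the choice of the $v_q$, no remaining task is active at two marked timeslots. Suppose $v_q\in V_r(t)$. Then there is a decreasing sequence of at most $r+1$ tasks, with consecutive ones overlapping, that starts with a task active at $t$ and ends with $v_q$. None of them precedes $v_q$, so all remain at the start of the round. Their spans form an interval that contains $t$ and $t_q$ and has at most $r+1$ marks. So $t_q$ is one of the $r+1$ marks nearest to $t$ on the left or on the right. The round therefore subtracts at most $2(r+1)\Delta$ from the tasks of $V_r(t)$. Summing over the rounds proves the lemma.
\end{proof}

\begin{lemma}[\Admit]
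\label{lem:admit}
Fix an integer $k$. Consider a choice system whose options are sets of \emph{cells}. Each cell $i$ has an integer $k_i\in[1,k]$ and a number $\eps_i>0$ such that $\sum_{u\sim t}\Pr_u[i\in o]\le\eps_i$ for all $t$. We can find a selection, and declare each task accepted or rejected, so that at every timeslot:
\begin{itemize}
\item[(a)] each cell $i$ lies in the options of at most $k_i^2$ active accepted tasks;
\item[(b)] at most $C_k\sum_i\eps_i^{k_i+1}$ rejected tasks are active, where $C_k$ depends only on $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Z=\sum_i\eps_i^{k_i+1}$ and $w(u)=\E_u\sum_{i\in o}\eps_i^{k_i}$. Then $\sum_{u\sim t}w(u)\le Z$ for all $t$. Process the tasks in the order given by Lemma~\ref{lem:order}.

{\it Labels.} Let $v\prec u$ be overlapping tasks. We say that $v$ \emph{covers} $u$ if its span contains that of $u$, and that $v$ \emph{crosses} $u$ otherwise. In the second case, $u$ is active at $s(v)$ or at $e(v)$. When $u$ is reached, compute for every cell $i$ the labels
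\begin{align*}
p(u,i)&=1+\max\{p(v,i): v\text{ covers }u,\ i\in o_v\},\\
q(u,i)&=1+\max\{q(v,i): v\text{ crosses }u,\ i\in o_v\},
\end{align*}
where an empty maximum is $0$. Rejected tasks $v$ also take part in these maxima. After choosing $o_u$ as described below, accept $u$ exactly when both labels are at most $k_i$ for all $i\in o_u$. If two overlapping tasks use cell $i$, one label of the later task exceeds the corresponding label of the earlier one. So their label pairs differ, as in the proof of the Erd\H{o}s--Szekeres theorem. This gives (a).

{\it Selection.} For $1\le j\le k+1$, define the score
\[
P_j(u,o)=\sum_{i\in o:\ j\le\min(p(u,i),\,k_i+1)}\eps_i^{k_i+1-j},
\]
and define $Q_j(u,o)$ in the same way from $q$. There are $K=2k+2$ scores. Those of mean zero vanish on all options. Divide each of the others by its mean; the sum of these ratios has mean at most $K$. So we can choose $o_u$ such that every score is at most $K$ times its mean. Write $P_j(u)$ and $Q_j(u)$ for the scores of $o_u$. In particular, $P_1(u)=Q_1(u)\le Kw(u)$.

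{\it Rejections.} We claim that, for $1\le j\le k$ and $r\ge0$,
\begin{align}
\sum_{u\sim t}P_{j+1}(u)&\le K\sum_{v\sim t}P_j(v),\label{eq:P}\\
\sum_{u\in V_r(t)}Q_{j+1}(u)&\le2K\sum_{v\in V_{r+1}(t)}Q_j(v).\label{eq:Q}
\end{align}
The left side of (\ref{eq:P}) is at most $K$ times the sum of $\Pr_u[i\in o]\,\eps_i^{k_i-j}$ over the pairs $(u,i)$ with $u\sim t$, $p(u,i)\ge j+1$ and $k_i\ge j$. For each such pair, fix a task $v$ that covers $u$ and has $i\in o_v$ and $p(v,i)\ge j$. Charge the pair to $(v,i)$, and note that $v\sim t$. The pairs charged to $(v,i)$ have total probability at most $\eps_i$, because their tasks are all active at $t$. So they contribute at most $\eps_i^{k_i+1-j}$, which is the term of $i$ in $P_j(v)$. This proves (\ref{eq:P}).

For (\ref{eq:Q}), charge in the same way to a task $v$ that crosses $u$ and has $i\in o_v$ and $q(v,i)\ge j$. Now $v\in V_{r+1}(t)$. Every task charged to $(v,i)$ is active at $s(v)$ or $e(v)$, so the total probability charged is at most $2\eps_i$. This proves (\ref{eq:Q}).

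Iterating the two inequalities and using Lemma~\ref{lem:order}, we get $\sum_{u\sim t}P_j(u)\le K^jZ$ and
\[
\sum_{u\sim t}Q_j(u)\le(2K)^{j-1}K\,w(V_{j-1}(t))\le j(2K)^jZ .
\]
If $u$ is rejected because of cell $i$, then $P_{k_i+1}(u)\ge1$ or $Q_{k_i+1}(u)\ge1$. So (b) holds with $C_k=\sum_{j=1}^{k+1}\bigl(K^j+j(2K)^j\bigr)$.
\end{proof}

\subsection{Placement for a Single Node-Type}
The last procedure is the first-fit placement of~\cite{source} with a stricter test for accepting a task.

\begin{lemma}[\Fit]
\label{lem:fit}
Consider tasks with relative demands $a_u\in[0,1/2]^D$ for one node-type. If their total load is at most $L$ at every $(t,d)$, we can place them in at most $10\rho L+1$ nodes.
\end{lemma}
\begin{proof}
At most $DL/\rho\le\rho L$ tasks with $\|a_u\|_1>\rho$ are active at a time. Interval coloring places them in at most $\rho L$ nodes.

Place the other tasks in separate nodes, in order of starting timeslots. Put $u$ in the first node whose current load vector $y$ at $s(u)$ satisfies
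\[
\|y\|_1\le\rho\quad\text{and}\quad\langle a_u,y\rangle\le\|a_u\|_1/(8\rho),
\]
and open a new node if there is none. Summed over the nodes, the two left sides are at most $DL$ and $L\|a_u\|_1$. So at most $\rho L$ nodes fail the first test and at most $8\rho L$ fail the second. Hence at most $9\rho L+1$ nodes are opened.

For feasibility, let $u_1,\dots,u_q$ be the tasks of one such node that are active at $t$, in order of placement. Each is active when the later ones start. The first test gives $\sum_j\|a_{u_j}\|_1\le2\rho$, and the second then gives $\sum_{i<j}\langle a_{u_i},a_{u_j}\rangle\le1/4$. A dimension with load $S>1$ would alone contribute at least $(S^2-S/2)/2>1/4$ to this sum, since all entries are at most $1/2$.
\end{proof}

\section{{\alg} : Analysis}
We treat the three kinds of tasks in turn. Tiny and coarse tasks share the base nodes, using at most $1/4$ and $3/4$ of the capacity.

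\begin{lemma}
\label{lem:tiny}
The tiny tasks can be placed in the base nodes with all loads at most $1/4$.
\end{lemma}
\begin{proof}
Take a coordinate $i=(b,d)$ for each base node $b$ and dimension $d$. If $b$ has type $B$, let $\ell_i=\ell_B$ and $L_i=3\delta$. The options of $u$ are the nodes it can draw, and option $b$ puts $a(u,B)$ on the coordinates of $b$. The mean loads are at most $L_i$ by (\ref{eq:draw}), and the entries are at most $L_i/\ell_i^3$ by the definition of tiny pairs. Finally,
\[
\sum_i2^{-\ell_i}\le\sum_BN_BD\cdot\frac{\cost(B)}{\Lambda}\cdot\frac{\delta_B}{D}=1 .
\]
By Lemma~\ref{lem:balance}, all loads are at most $3\Gamma\delta\le1/4$.
\end{proof}

\begin{lemma}
\label{lem:coarse}
The coarse tasks can be placed in the base nodes and in extra nodes of total price $O(\sqrt D)\cdot\Lambda$, so that their loads on the base nodes are at most $3/4$.
\end{lemma}
\begin{proof}
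Let $k=14$ and $\theta=1/(4k^2)$. For each base node $b$, of type $B$, and each dimension $d$, create one \emph{private} cell with $k_i=1$. Also create a cycle of $M_B=\lceil\delta_B^{-13}\rceil$ \emph{shared} cells with $k_i=k$.

An option of $u$ is formed by drawing a base node $b$, of type $B$ say, and one uniform offset in $[1,M_B]$. For each $d$, if $a_d(u,B)>\theta$, the option contains the private cell of $(b,d)$. Otherwise it contains $\lceil M_B\,a_d(u,B)/\theta\rceil$ consecutive shared cells of $(b,d)$, starting at the offset.

By (\ref{eq:draw}), the expected number of active tasks using a private cell is at most $3\delta_B/\theta$. By (\ref{eq:coarse}), and (\ref{eq:draw}) summed over $d$, the expected number of active coarse tasks drawing $b$ is at most $3D\delta_B/\delta_B^{11}\le3\delta_B^{-12}$. A task that draws $b$ uses a given shared cell of $(b,d)$ with probability at most $a_d(u,B)/\theta+1/M_B$. So the expected number of active tasks using that cell is at most $3\delta_B/\theta+3\delta_B$. We may therefore apply Lemma~\ref{lem:admit} with $\eps_i=6\delta_B/\theta$ for all cells of $b$.

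Place each accepted task in its selected node, and fix $b$, $d$ and $t$. At most one active task uses the private cell, and it contributes at most $1/2$ to the load. Each shared cell is used at most $k^2$ times, so the other tasks contribute at most $k^2M_B\cdot\theta/M_B=1/4$.

The number of rejected tasks active at any time is at most
\begin{align*}
C_k\sum_i\eps_i^{k_i+1}&=O(1)\sum_BN_BD\,(\delta_B^2+M_B\delta_B^{15})\\
&=O(D)\sum_B\alpha_B\delta_B=O(\sqrt D)\sum_B\alpha_B .
\end{align*}
Every task fits in a node of the cheapest type. By interval coloring, this many such nodes suffice for the rejected tasks. Their total price is $O(\sqrt D)\sum_B\cost(B)\,\alpha_B=O(\sqrt D)\cdot\Lambda$.
\end{proof}

For pooled tasks, we show that a few node-types can stand in for all the cheap node-types of a level. Their prices are so low that we can afford many spare nodes of each.

\begin{lemma}
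\label{lem:pooled}
The pooled tasks can be placed in extra nodes of total price $O(\sqrt D)\cdot\Lambda$.
\end{lemma}
\begin{proof}
Let $\kappa_d=\min_B\ncap(B,d)$. The \emph{signature} of a cheap node-type $B$ consists of its level $j=j_B$ and the $D$ integers
\[
\min\bigl\{\lfloor\log(\ncap(B,d)/\kappa_d)\rfloor,\ \lceil5\log j\rceil\bigr\}.
\]
For each signature that occurs, pick a node-type of least price with that signature as its \emph{representative}. Write $R(B)$ for the representative of $B$. A cheap level satisfies $j>\delta^{-3}$, so $j>2^{51}$ and $D\le j^{2/3}$. The number $n_j$ of representatives of level $j$ therefore satisfies
\begin{equation}
\label{eq:classes}
Dn_j\le D(5\log j+2)^D\le(10\log j+4)^{j^{2/3}}\le2^{j/2}.
\end{equation}

Let $(u,B)$ be a pooled pair, $j=j_B$ and $R=R(B)$. In each dimension $d$, either the capacities of $B$ and $R$ are within a factor of two, or both are at least $j^5\kappa_d$. Since $u$ is small, $\dem(u,d)\le\kappa_d$. So in the second case $a_d(u,R)\le j^{-5}\le h(u,B)/D$ by (\ref{eq:pooled}). In both cases,
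\begin{equation}
\label{eq:move}
a_d(u,R)\le2a_d(u,B)+h(u,B)/D .
\end{equation}

Take a coordinate $(R,d)$ for each representative $R$ and dimension $d$. With probability $x'(u,B)$, task $u$ puts $a(u,R(B))$ on the coordinates of $R(B)$. By (\ref{eq:lp}), (\ref{eq:height}), (\ref{eq:move}) and $x'\le3x$, the mean load on $(R,d)$ is at most $9\sum_{B:R(B)=R}\alpha_B$. Give this coordinate the parameters $\ell=j_R$ and
\[
L_R=j_R^3+9\sum_{B:R(B)=R}\alpha_B .
\]
The entries are at most $1\le L_R/j_R^3$. Condition (\ref{eq:kraft}) follows from (\ref{eq:classes}) and $\sum_{j\ge4}2^{-j/2}<1$. So Lemma~\ref{lem:balance} maps the pooled tasks to representatives with loads at most $\Gamma L_R$, and Lemma~\ref{lem:fit} places them in at most $11\rho\Gamma L_R$ nodes of each type $R$.

Finally, $\cost(R(B))\le\cost(B)$ and $\cost(R)<2^{1-j_R}\Lambda$. With (\ref{eq:classes}), this gives
\[
\sum_R\cost(R)L_R\le9\Lambda+\sum_{j\ge1}2^{j/2}j^3\,2^{1-j}\Lambda=O(\Lambda).\qedhere
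\]
\end{proof}

The three lemmas together give our main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, if all tasks are small, {\alg} computes in deterministic polynomial time a solution of cost at most
\[
\cost(\calB)+C\sqrt D\cdot\opt .
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:tiny}--\ref{lem:pooled}, all tasks are placed and all loads are at most $1$. The base nodes cost
\[
\sum_B\cost(B)\lceil\alpha_B/\delta\rceil\le\cost(\calB)+\Lambda/\delta,
\]
and the extra nodes cost $O(\sqrt D)\cdot\Lambda$. The bound follows from $1/\delta=O(\sqrt D)$ and (\ref{eq:lambda}).

An optimal LP solution has $1/m\le\alpha_B\le n$. Hence $N_B\le n/\delta+1$ and $1/\delta_B\le\max(m,2/\delta)$. So the numbers of nodes, cells and options are polynomial in $n$, $m$ and $D$. The integers $\ell_B$ are polynomial in the input length, and so are the indices $g$ of the non-empty groups in Lemma~\ref{lem:balance}. All calls therefore take polynomial time.
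\end{proof}

If $m=O(\log n)$, we can run the algorithm on every non-empty subset of the node-types, as in~\cite{rawitz}. For the subset used by an optimal solution, the additive term is at most $\opt$. For small tasks, this gives cost $O(\sqrt D)\cdot\opt$ with no additive term.

\mypara{Arbitrary Tasks}
Lemmas~\ref{lem:coarse} and~\ref{lem:pooled} move tasks between node-types and need smallness. The procedure {\Balance} does not, and it yields the following.

\begin{theorem}
\label{thm:general}
For any feasible instance, we can compute in deterministic polynomial time a solution of cost at most
\[
O(\log^3(2m))\cdot\cost(\calB)+O(D)\cdot\opt .
\]
\end{theorem}
\begin{proof}
Solve the LP of Section~\ref{sec:alg} on all node-types, without the constraints $\alpha_B\ge1/m$, and with $x(u,B)=0$ whenever $h(u,B)>1$. Its value is at most $\opt$. Take one coordinate for each $B$, with $\ell=\lceil\log(2m)\rceil$ and $L_B=D\alpha_B+\ell^3$. With probability $x(u,B)$, task $u$ puts $h(u,B)\le1$ on coordinate $B$. By (\ref{eq:height}) and Lemma~\ref{lem:balance}, we obtain a mapping in which the active tasks of each type $B$ always have total height at most $\Gamma L_B$.

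Those of height above $1/2$ need at most $2\Gamma L_B$ nodes, by interval coloring. Place the others by first-fit in order of starting timeslots, keeping the active height in each node at most $1$. A node is opened only when all earlier ones carry height above $1/2$, so at most $2\Gamma L_B+1$ are opened. The total cost is at most $\sum_B\cost(B)(4\Gamma L_B+1)$.
\end{proof}

\section{Hardness of Approximation}
We show that both exponents are forced even without a timeline and with a single node-type. We use Zuckerman's theorem~\cite{zuckerman}: for every $\eps>0$, it is NP-hard to approximate the chromatic number of a $\nu$-vertex graph within a factor $\nu^{1-\eps}$. The reductions are variants of that of Chekuri and Khanna~\cite{ck}, and the exponent in part (ii) is well known for vector bin packing.

\begin{theorem}
\label{thm:hard}
Fix $\eps\in(0,1/2)$ and an integer $c\ge0$, and let $D$ be part of the input. Unless P${}={}$NP, even for $m=T=1$, no polynomial time algorithm guarantees cost at most
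\begin{itemize}
\item[(i)] $D^c\cost(\calB)+O(D^{1/2-\eps})\cdot\opt$ for small tasks, or
\item[(ii)] $D^c\cost(\calB)+O(D^{1-\eps})\cdot\opt$ for arbitrary tasks.
\end{itemize}
\end{theorem}
\begin{proof}
Take a graph with $\nu$ vertices, none isolated, and chromatic number $\chi$. Use one node-type with unit price and unit capacities, and create $r=D^c$ identical tasks for each vertex $v$. For (i), there is one dimension per edge. A task of $v$ demands $1/2$ on the edges at $v$ and $1/(2\nu)$ on all others. For (ii), there is one dimension per vertex. A task of $v$ demands $1$ at $v$, $1/\nu$ at each neighbor, and $0$ elsewhere. In both cases a node can hold one task for each vertex of an independent set, so $\opt\le r\chi$.

Conversely, a node holds at most two tasks of any vertex. In (ii), it cannot hold tasks of adjacent vertices. In (i), two such tasks fill a dimension, so the node holds nothing else. A solution with $s$ nodes thus gives a list of at most $2s$ independent sets that covers every vertex at least $r/2$ times. A random member of the list contains a given vertex with probability at least $r/(4s)$. Hence $\lfloor(4s/r)\ln\nu\rfloor+1$ random members cover all vertices with positive probability, and
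\[
\chi\le X:=1+(4s/r)\ln\nu .
\]
Since $D\le\nu^2$ in (i) and $D=\nu$ in (ii), either guarantee gives $s/r=O(\nu^{1-\eps})\,\chi$. For large $\nu$, the number $X$ then approximates $\chi$ within $\nu^{1-\eps/2}$, which is NP-hard.
\end{proof}

\section{Conclusions}
For small tasks, we reduced the approximation ratio of {\TL} from $O(D\min(m,T))$ to $O(\sqrt D)$ while keeping the additive term $\cost(\calB)$, and showed that the exponent is optimal unless P${}={}$NP. For arbitrary tasks we obtained the ratio $O(D)$, with an additive term larger by a factor $O(\log^3(2m))$.

Three questions remain. The first is how far this last factor can be reduced. The second is whether, for constant $D$, the ratio $O(\log D)$ known for $T=1$ extends to arbitrary timelines; Theorem~\ref{thm:hard} does not exclude this. The third is whether our guarantee can be attained with constants and a running time suitable for practice.

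\begin{thebibliography}{99}
\bibitem{aaer} A.~Armon, Y.~Azar, L.~Epstein, and O.~Regev. Temporary tasks assignment resolved. \emph{Algorithmica}, 36, 2003.
\bibitem{aafpw} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J.~ACM}, 44, 1997.
\bibitem{acks} Y.~Azar, I.~R. Cohen, S.~Kamara, and B.~Shepherd. Tight bounds for online vector bin packing. In \emph{STOC}, 2013.
\bibitem{arsw} Y.~Azar, O.~Regev, J.~Sgall, and G.~Woeginger. Off-line temporary tasks assignment. \emph{Theoret. Comput. Sci.}, 287, 2002.
\bibitem{bcs} N.~Bansal, A.~Caprara, and M.~Sviridenko. Improved approximation algorithms for multidimensional bin packing problems. In \emph{FOCS}, 2006.
\bibitem{source} V.~T. Chakaravarthy, P.~V. Seshadri, P.~Aggarwal, A.~R. Choudhury, A.~Pon Kumar, Y.~Sabharwal, and A.~Singhee. Rightsizing clusters for time-limited tasks. arXiv:2112.11597, 2021.
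\bibitem{ck} C.~Chekuri and S.~Khanna. On multidimensional packing problems. \emph{SIAM J. Comput.}, 33(4):837--851, 2004.
\bibitem{grid} V.~Dujmovi\'c, R.~Hickingbotham, J.~Hodor, G.~Joret, H.~La, P.~Micek, P.~Morin, C.~Rambaud, and D.~R. Wood. The grid-minor theorem revisited. arXiv:2307.02816, 2023.
\bibitem{hwang} J.~Hwang. An EPTAS for vector scheduling with time intervals. arXiv:2609.33493, 2026.
\bibitem{kkw} D.~Kar, A.~Khan, and A.~Wiese. Approximation algorithms for Round-UFP and Round-SAP. arXiv:2202.03492, 2022.
\bibitem{lv} J.-H. Lin and J.~S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In \emph{STOC}, 1992.
\bibitem{liutang} M.~Liu and X.~Tang. Busy-time scheduling on heterogeneous machines: Algorithms and analysis. \emph{IEEE Trans. Parallel Distrib. Syst.}, 2022.
\bibitem{nssw} S.~Norin, A.~Scott, P.~Seymour, and D.~R. Wood. Clustered colouring in minor-closed classes. \emph{Combinatorica}, 39, 2019.
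\bibitem{rawitz} B.~Patt-Shamir and D.~Rawitz. Vector bin packing with multiple-choice. arXiv:0910.5599, 2009.
\bibitem{raghavan} P.~Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. \emph{J. Comput. Syst. Sci.}, 37, 1988.
\bibitem{sandeep} S.~Sandeep. Almost optimal inapproximability of multidimensional packing problems. arXiv:2101.02854, 2021.
\bibitem{srinivasan} A.~Srinivasan. New approaches to covering and packing problems. In \emph{SODA}, 2001.
\bibitem{zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3:103--128, 2007.
\end{thebibliography}
\end{document}
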